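# Low-Rank Matrix Approximation from a Fixed Linear Sketch under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear sketch with about $r(m+n)$ entries yields a good rank-$r$ approximation of an $m\times n$ matrix, provided that the matrix is independent of the sketching map. This proviso fails when the approximations influence later updates. This paper determines, up to a factor $\sqrt{\log T}$, how large a fixed sketch must be to deliver $T$ approximations under such feedback. Fix the relative accuracy in the Frobenius norm, let $2\le T\le\min\{m,n\}/r$, and suppose that each reconstruction reads only the current sketch. Then a size of order $r(m+n)\sqrt T$ is sufficient, and a size of order $r(m+n)\sqrt{T/\log T}$ is necessary for every distribution of linear maps. The lower bound extends, with a weaker exponent, to reconstruction rules with bounded memory. The standard two-sided sketch does quadratically worse. When both dimensions exceed a fixed polynomial in the number of test vectors and the accuracy factor, it needs at least $rT/2$ test vectors on each side, even if the reconstruction has unlimited memory.

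## 1. Motivation

This paper asks how many times one sketch of a matrix can be used. We work over the real field and in exact arithmetic.

### 1.1. Low-Rank Approximation from a Sketch

Fix a target rank $1\le r\le\min\{m,n\}$. For $A\in\mathbb R^{m\times n}$, define
$$\tau(A):=\min_{\operatorname{rank}B\le r}\|A-B\|_F .$$
For $\gamma\ge1$, we call $\hat A$ a *$\gamma$-accurate* approximation of $A$ when
$$\|A-\hat A\|_F\le\gamma\,\tau(A).\tag{1.1}$$

A sketching algorithm draws a random linear map $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^d$ and computes $\hat A$ from $\mathcal L(A)$. The number $d$ is the *size* of the sketch. The main example is the *two-sided sketch*
$$\mathcal L(A)=(A\Omega,\ \Psi A),\qquad\Omega\in\mathbb R^{n\times k},\quad\Psi\in\mathbb R^{\ell\times m}.\tag{1.2}$$
Tropp, Yurtsever, Udell, and Cevher [TYUC17] prove that Gaussian test matrices with $k=2r+1$ and $\ell=4r+2$ give an expected error of about $2\tau(A)$ or less.

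### 1.2. Feedback

The paper [TYUC17, Sec. 3.6] packages the sketch as a data type with two operations. The user may apply a linear update to the matrix, and the user may ask for an approximation. The error analysis treats the matrix as fixed.

Now suppose that the user inspects an approximation before choosing the next update. The approximation carries information about $\mathcal L$, so the next matrix may depend on $\mathcal L$, and the error bound no longer applies. We call this situation *feedback*.

### 1.3. Why Allow Feedback?

An iterative method that holds its matrix variable only in sketched form has to compute the next step from a reconstruction. A simulation or an experiment may be steered by the current principal components. Feedback is unavoidable in both cases. The optimization method [YUTC17] that motivated the two-sided sketch escapes the difficulty because its iteration is driven by a separate variable and never reads the sketch.

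There is an obvious remedy. To answer $T$ queries, maintain $T$ independent sketches and use each one once. The cost is about $Tr(m+n)$, which matches the cost of storing the whole matrix when $T\approx\min\{m,n\}/r$. We want to know how much of this cost is necessary.

### 1.4. Overview of Results

Let $d_\star(T)$ be the least size of a fixed random linear sketch from which $T$ queries with feedback can all be answered with accuracy $1+\varepsilon$, with probability at least $1/2$. Each answer must be computed from the current sketch and private randomness. Section 2.2 states the model in full.

**Theorem 1.1 (The Cost of Feedback).** *Let $0<\varepsilon\le1$ and $2\le T\le\min\{m,n\}/r$. There is an absolute constant $C$ for which*
$$\frac1{210}\,r(m+n)\sqrt{\frac T{\log T}}\ \le\ d_\star(T)\ \le\ \frac C{\varepsilon^3}\,r(m+n)\sqrt T .$$

Theorem 1.1 combines Corollary 4.2 with Theorem 5.1. In this range, a well-designed sketch that is $s$ times larger than the minimum survives about $s^2$ queries, and no sketch survives many more.

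### 1.5. Contributions

- **The two-sided sketch wears out at a linear rate** (Theorem 3.1). For large matrices, it fails within $2\min\{k,\ell\}/r+1$ queries. This holds for every distribution of test matrices and every reconstruction rule.
- **Every fixed linear sketch wears out at a quadratic rate** (Theorem 4.1). One explicit strategy defeats every memoryless scheme of size $srn$ within $O(\gamma^2s^2\log(2\gamma s))$ queries, provided that $m/r$ exceeds a constant multiple of $\gamma^2s^2$. The number of queries does not grow with $m$ or $n$.
- **The quadratic rate is attainable** (Theorem 5.1). The construction has no logarithmic overhead, and its failure probability is exponentially small in $r(m+n)$.

### 1.6. Limitations

The lower bounds concern a sketching map that is drawn once. They do not cover algorithms that draw new maps partway through the stream.

We do not determine the factor $\sqrt{\log T}$, the best dependence on $\varepsilon$, or the behavior for $T>\min\{m,n\}/r$. The constants are not optimized, and the dimension requirement in Theorem 3.1 is a polynomial of high degree. The sketch in Section 5 uses dense maps, so its arithmetic cost is much higher than that of (1.2). We do not try to limit its working storage during a query.

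### 1.7. Overview of Related Work

#### 1.7.1. Sketches for Matrix Approximation

Algorithms based on (1.2) appear in [WLRT08, CW09, TYUC17]. Epperly and Webber [EW26] give a sharp error analysis, and Boutsidis et al. [BWZ16] study an extended sketch. All of these results assume that the input is independent of the map.

Compressed sensing provides guarantees that hold for all matrices at once [CP11]. For general inputs, such uniform guarantees involve the nuclear norm of the tail, which can be far larger than $\tau(A)$. Braverman et al. [BHM+21] obtain low-rank approximations under feedback when rows arrive one at a time and are never modified.

#### 1.7.2. Attacks on Linear Sketches

Hardt and Woodruff [HW13] showed that polynomially many adaptive queries defeat a linear sketch for Euclidean norm estimation or sparse recovery. Attacks whose length is roughly quadratic in the sketch size are studied for CountSketch in [CNSS23] and for general Euclidean norm sketches in [ACS25, CS26].

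In our problem, the sketch size $d$ is at least $r\max\{m,n\}$. A bound of order $d^2$ would therefore say nothing in the range of Theorem 1.1. The strategy in Section 4 uses the entire returned matrix, and it needs only about $(d/(rn))^2$ queries.

#### 1.7.3. Robust Algorithms

Ben-Eliezer et al. [BJWY20] developed two general defenses: switching among independent sketches, and taking a union bound over output sequences. Both cost a factor of at least $T$ here.

Hassidim et al. [HKM+20] use differential privacy to reduce the factor to about $\sqrt T$ for scalar outputs; see [CLN+22] for heavy hitters. Applied coordinate by coordinate, that method also pays the square root of the number of released coordinates, which is about $r(m+n)$ per query. To our knowledge, no earlier fixed sketch achieves (1.1) with overhead $o(T)$ throughout the range of Theorem 1.1.

Gribelyuk et al. [GLW+26] obtain much smaller overhead for norm estimation by starting new sketches during the stream. Their algorithms lie outside our model. See [WZ26] for a survey.

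## 2. Background

### 2.1. Notation and Conventions

The star denotes the transpose or adjoint, and the dagger denotes the pseudoinverse. We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\sigma_j$ for the $j$th largest singular value. Logarithms are natural. All rules and strategies are measurable.

The symbol $[\![M]\!]_j$ denotes a best rank-$j$ approximation of $M$. We use the norm
$$\|M\|_{(j)}:=\|[\![M]\!]_j\|_F=\max\{\langle M,Y\rangle:\operatorname{rank}Y\le j,\ \|Y\|_F\le1\}.$$

A *standard normal* matrix has independent $N(0,1)$ entries. If its dimensions are $a\le a'$, then its singular values lie within $\sqrt a+u$ of $\sqrt{a'}$, except with probability $2e^{-u^2/2}$ [DS01].

### 2.2. The Model

A *scheme* of size $d$ has private randomness $\omega$, which determines a linear map $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^d$ and supplies any coins used later. At query $t$, a *user* selects $A_t$ as a function of the earlier answers and of randomness independent of $\omega$. A single linear update replaces the previous matrix by $A_t$. The scheme then returns $\hat A_t$.

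- The scheme is *memoryless* if $\hat A_t$ is a function of $(t,\omega,\mathcal L(A_t))$.
- It has *$\beta$ bits of memory* if it also keeps one of $2^\beta$ states. The answer and the next state are functions of $(t,\omega,\mathcal L(A_t))$ and the current state.
- It has *unlimited memory* if the answer may also depend on all earlier sketches.

The scheme *supports $T$ queries at accuracy $\gamma$* if, for every user, the first $T$ answers are all $\gamma$-accurate with probability at least $1/2$. The quantity $d_\star(T)$ refers to memoryless schemes. The algorithms in [TYUC17] are memoryless.

Our lower bounds place no restriction on the rank of the answers. They use accuracy only through the following consequence of (1.1). Set
$$K:=\gamma+1.$$
If $A=S+N$ with $\operatorname{rank}S\le r$, then $\tau(A)\le\|N\|_F$. Hence a $\gamma$-accurate answer satisfies
$$\|\hat A-S\|_F\le K\|N\|_F.\tag{2.1}$$

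### 2.3. Truncating the Rank

**Proposition 2.1.** *For all $A,\Delta\in\mathbb R^{m\times n}$,*
$$\|A-[\![A+\Delta]\!]_r\|_F\le\tau(A)+2\|\Delta\|_{(2r)}.$$

*Proof.* Put $B=[\![A+\Delta]\!]_r$, $e=\|A-B\|_F$, and $\tau=\tau(A)$. Expand the inequality $\|A+\Delta-B\|_F^2\le\|A+\Delta-[\![A]\!]_r\|_F^2$ to obtain
$$e^2-\tau^2\le2\langle\Delta,\,B-[\![A]\!]_r\rangle\le2\|\Delta\|_{(2r)}(e+\tau).$$
If $e+\tau=0$, there is nothing to prove. Otherwise, divide by it. ∎

*Remark 2.2 (Prior Work).* The version with $\|\Delta\|_F$ is [TYUC17, Prop. 6.1]. Bounds that involve only the leading singular values of $\Delta$ are familiar from [AM07] and from the analysis of iterative thresholding.

## 3. The Two-Sided Sketch under Feedback

We begin with the sketch (1.2). It is enough to treat square matrices with $\ell\le k$, because the user can work in a square submatrix and can transpose the strategy.

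### 3.1. The Strategy

**Algorithm 1.** *A user who defeats a two-sided sketch of an $n\times n$ matrix.*

Start with a matrix $F$ that has $n$ rows and no columns. Repeat these steps.

1. Draw independent standard normal matrices $U\in\mathbb R^{n\times r}$, $V_0\in\mathbb R^{r\times n}$, $G\in\mathbb R^{n\times n}$, and $G'$, where $FG'$ is $n\times n$. Set $V=\sqrt n\,V_0$ and $N=G+FG'$.
2. Submit $A=UV+N$, and receive $\hat A$.
3. Form $E=U^\dagger\hat A-V$ and $Z=GE^*$.
4. Append the $r$ columns of $\sqrt n\,Z/\|Z\|_F$ to $F$. If $Z=0$, append zeros.

### 3.2. Intuition

Most of the information about $V$ reaches the scheme through $\Psi A$. The error $E$ must therefore correlate with $\Psi G$, and so $Z$ has a substantial component in the row space of $\Psi$. Noise placed along $Z$ is cheap in the Frobenius norm, but it is enormous in the sketch. The next answer has to rely on other directions in the row space, and it reveals those directions in turn. Each query consumes $r$ of the $\ell$ directions.

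### 3.3. A Bound on the Number of Queries

**Theorem 3.1 (Two-Sided Sketch).** *Consider a scheme with unlimited memory that uses the sketch (1.2), where $(\Omega,\Psi)$ has any joint distribution. Set $\nu=\min\{k,\ell\}$ and $h=100K(k+\ell)$. Assume that $\nu\ge r$ and $\min\{m,n\}\ge h^{60}$. Then there is a user for whom, with probability at least $0.9$, one of the first*
$$\lfloor2\nu/r\rfloor+1$$
*answers is not $\gamma$-accurate. If $\min\{m,n\}\ge h^{30(\nu+1)}$, then $\lfloor\nu/r\rfloor+1$ queries suffice.*

The proof appears in Appendix A.

Under the first dimension hypothesis, a two-sided sketch that supports $T$ queries has $k,\ell\ge rT/2$. Its size is at least $Tr(m+n)/2$, so the linear cost of the obvious remedy cannot be avoided. For the parameters $k=2r+1$ and $\ell=4r+2$ with $r\ge2$, three queries defeat every reconstruction rule once the matrix is large enough.

*Remark 3.2 (Prior Work).* The idea of learning the row space of a sketch by correlating Gaussian queries with the answers comes from [HW13]. Theorem 3.1 uses the product form of (1.2) to learn $r$ directions from a single answer.

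## 4. An Arbitrary Linear Sketch under Feedback

A general linear map has no product form to exploit. Nevertheless, a simple iteration defeats it.

### 4.1. The Strategy

Suppose that the scheme has $\beta\ge0$ bits of memory and size $d\le srn$, where $s$ is a positive integer. Define
$$\kappa=6Ks,\qquad\lambda=\frac1{K\kappa},\qquad P=\lceil14\kappa^2\log\kappa\rceil,\qquad b=\max\Big\{1,\Big\lceil\frac{9K\kappa\beta}{rn}\Big\rceil\Big\},\tag{4.1}$$
and
$$g=1+2/\kappa^2,\qquad\rho_t=10\sqrt{bmn}\;g^{t/2}.\tag{4.2}$$
For a memoryless scheme, $b=1$.

**Algorithm 2.** *A user who defeats a fixed linear sketch.*

Draw a standard normal matrix $N_0\in\mathbb R^{m\times bn}$. For rounds $t=0,\dots,P-1$, do the following.

1. Draw a uniformly random $U_t\in\mathbb R^{m\times r}$ with orthonormal columns. Independently, draw $V_t\in\mathbb R^{r\times bn}$ uniformly from the Frobenius ball of radius $3K\rho_t$.
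2. Split $U_tV_t+N_t$ into $b$ blocks of size $m\times n$, and submit them in order. Concatenate the answers to form $\hat A_t$.
3. Set $E_t=U_t^*\hat A_t-V_t$ and $N_{t+1}=N_t+\lambda U_tE_t$.

### 4.2. Intuition

Take $b=1$. Step 3 splits the query into signal and noise in a new way:
$$U_tV_t+N_t=U_t(V_t-\lambda E_t)+N_{t+1}.$$
The answer depends only on the sketch of this sum. With that sketch held fixed, the map $V_t\mapsto V_t-\lambda E_t$ is a dilation by $1+\lambda$ in $rn$ dimensions. Yet an accurate answer barely moves $V_t$. Much of the new volume must therefore pass into the sketch of the noise.

Each query thus raises the logarithm of the volume occupied by $\mathcal L(N_t)$ by order $\lambda rn$. Meanwhile, $U_tE_t$ is nearly orthogonal to $N_t$, so $\|N_t\|_F$ grows only by a factor $1+O(\lambda^2K^2)$. The logarithm of the available volume rises by order $\lambda^2K^2d$. For small $\lambda$, the first effect is larger, and the sketch eventually runs out of room.

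### 4.3. A Bound on the Number of Queries

**Theorem 4.1 (Arbitrary Linear Sketch).** *Consider any scheme of size $d\le srn$ with $\beta$ bits of memory. Define $\kappa$, $P$, and $b$ by (4.1), and assume that $m\ge4\kappa^2r$. With probability at least $0.9$, one of the $bP$ answers given to Algorithm 2 is not $\gamma$-accurate.*

The proof appears in Appendix B.

A memoryless scheme fails within $\lceil14\kappa^2\log\kappa\rceil$ queries. A scheme with $w\ge1$ bits of memory per sketch entry fails within $O(w\kappa^4\log\kappa)$ queries. The user needs no information about the distribution of $\mathcal L$ or about the reconstruction rule.

**Corollary 4.2 (Necessary Size).** *Let $2\le T\le\min\{m,n\}/r$. A memoryless scheme that supports $T$ queries at accuracy $\gamma$ has size*
$$d\ge\frac{r(m+n)}{70(\gamma+1)}\sqrt{\frac T{\log T}}.$$

*Proof.* By transposition, assume $n\ge m$.

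First we show that $d\ge rn$. Submit $UV$, where $U$ is fixed with $r$ orthonormal columns and $V$ is standard normal. An accurate answer must equal $UV$. If $d<rn$, then $V\mapsto\mathcal L(UV)$ has a nontrivial kernel. Given $\omega$, the component of $V$ in this kernel is independent of the sketch, so exact recovery has probability zero.

Now take $s=\lceil d/(rn)\rceil\le2d/(rn)$. We claim that $\kappa^2\ge T/(8\log T)$. This is clear when $4\kappa^2>T$. Otherwise, $4\kappa^2\le T\le m/r$, and Theorem 4.1 forces
$$T<P\le15\kappa^2\log\kappa\le8\kappa^2\log T.$$
Finally, $d\ge rns/2\ge r(m+n)\kappa/(24K)$, and $24\sqrt8<70$. ∎

*Remark 4.3 (Prior Work).* Volume and channel-capacity arguments give lower bounds for sparse recovery without feedback [DIPW10, PW11]. The additional step here is the resplitting in Section 4.2, which gains volume at first order in $\lambda$ and pays for it at second order.

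## 5. A Sketch That Tolerates Feedback

We now construct a scheme that attains the quadratic rate.

### 5.1. The Sketch

Given $0<\varepsilon\le1$ and $T\ge1$, set
$$p=r(m+n),\qquad\eta=\frac1{\lceil100/\varepsilon\rceil},\qquad r'=\frac{2r}{\eta^2},\qquad M=\Big\lceil\frac{70\sqrt T}\eta\Big\rceil.\tag{5.1}$$

We need a random linear map $\mathcal S:\mathbb R^{m\times n}\to\mathbb R^{d_0}$ with the following property. For each fixed pair $Y,Y'$ with unit Frobenius norm,
$$\mathbb P\{|\langle\mathcal SY,\mathcal SY'\rangle-\langle Y,Y'\rangle|>\eta/4\}\le e^{-25p}.\tag{5.2}$$
Take $\mathcal S$ to have independent $N(0,1/d_0)$ entries. Polarization and the chi-squared tail bound show that the probability is at most $4e^{-d_0\eta^2/128}$. Thus $d_0=3328\,p/\eta^2$ suffices.

The sketch consists of $M$ *blocks*. Block $j$ stores $\mathcal S_j(A)$ and $\mathcal S_j'(A)$, where all $2M$ maps are independent copies of $\mathcal S$. If $2Md_0\ge mn$, we store $A$ itself and always return $[\![A]\!]_r$.

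### 5.2. The Reconstruction

**Algorithm 3.** *The estimate $(X,\varsigma)$ from one block $(\mathcal S,\mathcal S')$.*

1. Starting from $B_0=0$, iterate
$$B_{i+1}=[\![B_i+\mathcal S^*(\mathcal SA-\mathcal SB_i)]\!]_r,\qquad\varsigma_i=\|\mathcal SA-\mathcal SB_i\|.$$
2. At the first $i$ with $\varsigma_{i+1}\ge\varsigma_i/2$, set $(B,\varsigma)=(B_i,\varsigma_i)$. If there is no such $i$, set $B=\lim B_i$ and $\varsigma=0$.
3. Return $\varsigma$ and $X=B+[\![\mathcal S'^*(\mathcal S'A-\mathcal S'B)]\!]_{r'}$.

The limit in Step 2 exists because $\|B_{i+1}-B_i\|_F\le2\|\mathcal S\|\varsigma_i$.

**Algorithm 4.** *The answer to a query.*

1. Compute $(X_j,\varsigma_j)$ for each block, and set $\bar X=M^{-1}\sum_jX_j$.
2. Draw a fresh standard normal scalar $\xi$ and a fresh standard normal $G\in\mathbb R^{m\times n}$.
3. If some $\varsigma_j$ is zero, set $\zeta=0$ and $\tilde A=\bar X$. Otherwise, set
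$$\zeta=\frac1M\sum_j\log\varsigma_j+\frac\xi{\sqrt p},\qquad\tilde A=\bar X+\frac{\eta e^\zeta}{\sqrt p}\,G.$$
4. Return $\hat A=[\![\tilde A]\!]_r$.

### 5.3. Intuition

The number $e^\zeta$ estimates $\tau(A)$. The added noise may be large in the Frobenius norm, but it is small in the norm $\|\cdot\|_{(2r)}$, so Proposition 2.1 shows that it does little harm.

One block moves the average by $O(\tau(A)/M)$. Against the added noise, this shift reveals about $p/(\eta M)^2$ units of information about that block. After $T$ queries, the total is at most of order $p$. That is far too much for the usual guarantees of differential privacy. It is harmless here because a block fails on a fixed matrix with probability at most $e^{-2p}$.

### 5.4. A Bound for the Error

**Theorem 5.1 (Sufficient Size).** *Let $0<\varepsilon\le1$ and $T\ge1$. The scheme above is memoryless, and its size is at most $C\varepsilon^{-3}r(m+n)\sqrt T$ for an absolute constant $C$. Its answers have rank at most $r$. For every user, with probability at least $1-e^{-r(m+n)/4}$,*
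$$\|A_t-\hat A_t\|_F\le(1+\varepsilon)\,\tau(A_t)\qquad\text{for all }t=1,\dots,T.$$

The proof appears in Appendix C. Under the hypotheses of Theorem 1.1, we have $p\ge4$, so the success probability exceeds $1/2$. This gives the upper bound in that theorem.

*Remark 5.2 (Storing the Maps).* The analysis of a block uses only (5.2). Scaled sign matrices with $O(p)$-wise independent entries and $O(p/\eta^2)$ rows also have this property [CW09, Sec. 2]. With that choice, each map is described by $O(p)$ words of $O(\log(mn/\varepsilon))$ bits.

*Remark 5.3 (Prior Work).* Noisy aggregation of about $\sqrt T$ independent sketches is the idea of [HKM+20]. Our comparison argument is a form of leave-one-out stability [FS18], combined with the probability-preservation inequality for Rényi divergence [Mir17]. Step 1 of Algorithm 3 is singular value projection [JMD10]. The point of Theorem 5.1 is that a failure probability exponentially small in $p$ pays for an output with $p$ degrees of freedom.

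## Appendix A. Analysis of the Two-Sided Sketch

This appendix proves Theorem 3.1.

### A.1. Reductions

The user submits matrices supported on the leading square block and reads the same block of each answer. This preserves accuracy, and the sketch is determined by a two-sided sketch of the block. We may therefore assume $m=n$. By transposition, we may assume $\ell=\nu\le k$.

Condition on $\omega$. Enlarging the range of $\Omega$ and the row space of $\Psi$ only gives the scheme more information. So we may assume that $\Omega$ has $k$ orthonormal columns and $\Psi$ has $\ell$ orthonormal rows. Complete $\Omega$ to an orthogonal matrix $[\Omega\ \ \Omega_\perp]$.

Let $T$ be the number of queries in the theorem. Since $K\ge2$, we have $h\ge400\ell$ and $T\le3\ell\le h/130$.

Let $F_t$ be the matrix $F$ after $t$ queries, and put
$$C_t=I+\Psi F_tF_t^*\Psi^*\in\mathbb R^{\ell\times\ell}.$$
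Since $\|F_t\|_F^2\le tn$,
$$C_0=I\qquad\text{and}\qquad I\preceq C_t\preceq hn\,I\quad\text{for }t\le T.\tag{A.1}$$

**Lemma A.1.** *Condition on the first $t<T$ queries and answers. Outside an event of probability $7/h$, either the next answer is not $\gamma$-accurate or*
$$\det C_{t+1}\ge(n/h^{28})^r\det C_t.$$

We prove the lemma in the next three subsections. Write $C=C_t$ and $F=F_t$, and set
$$B=\Psi U,\qquad H=\Psi G\Omega_\perp,\qquad V_\perp=V\Omega_\perp,\qquad E_\perp=E\Omega_\perp.$$
The matrix that we need to control is
$$X:=\Psi Z=HE_\perp^*+(\Psi G\Omega)(E\Omega)^*.\tag{A.2}$$

### A.2. Two Gaussian Decompositions

First, condition on $U$, and define
$$J=n^{-1}I+B^*B,\qquad Y=BV_\perp+H,\qquad\Gamma=J^{-1/2}(n^{-1}V_\perp-B^*H).$$
A covariance calculation shows that $\Gamma$ is standard normal and independent of $(Y,V\Omega,G\Omega,G')$. These four matrices determine the sketch.

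Direct substitution gives $V_\perp=J^{-1}B^*Y+J^{-1/2}\Gamma$. Hence
$$E_\perp=D-J^{-1/2}\Gamma,\qquad\text{where }D:=U^\dagger\hat A\Omega_\perp-J^{-1}B^*Y$$
is independent of $\Gamma$. Since $J^{-1/2}B^*H=n^{-1}J^{-1/2}V_\perp-\Gamma$, we obtain
$$J^{-1/2}B^*HE_\perp^*=\Gamma\Gamma^*J^{-1/2}-\Gamma D^*+n^{-1}J^{-1/2}V_\perp E_\perp^*.\tag{A.3}$$

Second, let $W=\Psi N\Omega_\perp$. Its columns are independent $N(0,C)$ vectors, and each has cross-covariance $I$ with the corresponding column of $H$. Thus
$$H=C^{-1}W+R,\tag{A.4}$$
where $R$ has independent $N(0,I-C^{-1})$ columns and is independent of $(U,V,N\Omega,W)$. These four matrices determine both the sketch and $E$. Therefore $R$ is independent of $E$.

### A.3. Exceptional Events

Each of the following seven statements fails with probability at most $1/h$.

1. $\|N\|_F\le hn$.
2. $\|B\|_F\le h^2/2$.
3. $\|\Psi G\Omega\|_F\le h^2$.
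4. $\|\Gamma D^*\|_F\le h\|D\|_F$.
5. $\|RE_\perp^*\|_F\le h\|E\|_F$.
6. $\sigma_r(B)\ge h^{-3}$.
7. The matrices $G$, $V_0$, $\Gamma$, and $C^{-1/2}W$ have spectral norm at most $3\sqrt n$, and $\sigma_r(U),\sigma_r(\Gamma)\ge\sqrt n/2$.

Items 1–5 follow from Markov's inequality. The relevant second moments are at most $Tn^2$, $\ell r$, $\ell k$, $r\|D\|_F^2$, and $\ell\|E\|_F^2$. The last two are conditional on $D$ and on $E$, respectively.

For item 6, consider the top $r\times r$ block of the standard normal matrix $B$. Its least singular value is at least $r^{-1/2}$ times the least distance from a row to the span of the others. Each distance is distributed as $|N(0,1)|$, so the failure probability is at most $r^{3/2}h^{-3}$.

For item 7, apply the bound in Section 2.1 with $u=\sqrt n/4$. The failure probability is at most $10e^{-n/32}$.

### A.4. Proof of Lemma A.1

Assume that items 1–7 hold and that the answer is accurate. Since $E=U^\dagger(\hat A-UV)$, the bound (2.1) gives
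$$\|E\|_F\le2Kh\sqrt n\le h^2\sqrt n,\qquad\|Z\|_F\le3h^2n\le h^3n.$$
We also have $\|J^{1/2}\|\le h^2$ and $\|J^{-1/2}\|\le h^3$. It follows that
$$\|D\|_F\le h^2\sqrt n+3h^3\sqrt{rn}\le h^4\sqrt n.$$

On the right side of (A.3), the first term has least singular value at least $n/(4h^2)$. The other two terms have norms at most $h^5\sqrt n$ and $3h^5\sqrt n$. The last term in (A.2) has norm at most $h^4\sqrt n$. Because $\|J^{-1/2}B^*\|\le1$ and $\sqrt n\ge h^8$,
$$\sigma_r(X)\ge\frac n{4h^2}-5h^5\sqrt n\ge\frac n{h^3}.\tag{A.5}$$

Next, combine (A.1), (A.2), and (A.4):
$$\|C^{1/2}X\|\le\|C^{-1/2}W\|\,\|E\|_F+\sqrt{hn}\,(h^3+h^4)\sqrt n\le h^5n.\tag{A.6}$$

For every vector $z$, the Cauchy–Schwarz inequality gives $\|Xz\|^2\le\|C^{1/2}Xz\|\,\|C^{-1/2}Xz\|$. Hence (A.5) and (A.6) imply $\sigma_r(C^{-1/2}X)\ge n/h^{11}$.

Put $\tilde X=\sqrt n\,X/\|Z\|_F$. Then $C_{t+1}=C+\tilde X\tilde X^*$ and $\sigma_r(C^{-1/2}\tilde X)\ge\sqrt n/h^{14}$. We conclude that
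$$\frac{\det C_{t+1}}{\det C}=\det(I+\tilde X^*C^{-1}\tilde X)\ge(n/h^{28})^r.\qquad∎$$

### A.5. Proof of Theorem 3.1

The exceptional events have total probability at most $7T/h<0.1$. Suppose that none occurs and that all $T$ answers are accurate. Lemma A.1 and (A.1) give
$$(n/h^{28})^{rT}\le\det C_T\le(hn)^\ell.$$
This is false when $rT>2\ell$ and $n\ge h^{60}$. It is also false when $rT\ge\ell+1$ and $n\ge h^{30(\ell+1)}$. Average over $\omega$ to finish. ∎

## Appendix B. Analysis of an Arbitrary Linear Sketch

This appendix proves Theorem 4.1.

### B.1. Resplitting Expands Volume

**Lemma B.1.** *Let $B:\mathbb R^Q\to\mathbb R^D$ be linear, let $\varphi:\mathbb R^D\to\mathbb R^Q$ be measurable, and let $\lambda>0$. Define*
$$\Phi(x,v)=(x+\lambda Be,\ v-\lambda e),\qquad\text{where }e=\varphi(x+Bv)-v.$$
*Then $\operatorname{vol}(\Phi^{-1}(S))=(1+\lambda)^{-Q}\operatorname{vol}(S)$ for every Borel set $S$.*

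*Proof.* The change of coordinates $(x,v)\mapsto(y,v)$ with $y=x+Bv$ preserves volume. In the new coordinates, $\Phi$ is the map
$$(y,v)\mapsto(y,\ (1+\lambda)v-\lambda\varphi(y)).$$
For fixed $y$, this is a dilation followed by a translation. Apply Fubini's theorem. ∎

The lemma requires no smoothness of $\varphi$ and no injectivity of $B$.

### B.2. Reductions

Condition on $\omega$, so the scheme is deterministic. Since $srn\le mn$, we may add measurements and change basis so that $\mathcal L$ has exactly $srn$ orthonormal rows.

Apply $\mathcal L$ to each of the $b$ blocks to obtain a map $\mathcal L_b$ on $\mathbb R^{m\times bn}$, which also has orthonormal rows. Define
$$Q=brn,\qquad D=sQ,\qquad x_t=\mathcal L_b(N_t)\in\mathbb R^D,\qquad B_t(V)=\mathcal L_b(U_tV).$$
We identify $\mathbb R^{r\times bn}$ with $\mathbb R^Q$. Then $x_0$ is standard normal, and
$$x_{t+1}=x_t+\lambda B_tE_t.\tag{B.1}$$

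The sketches seen in round $t$ form the vector $x_t+B_tV_t$. For each possible memory state at the start of the round, $U_t^*\hat A_t$ is a function of this vector and of $U_t$.

If all answers in round $t$ are accurate, then (2.1), applied to each block, gives
$$\|E_t\|_F\le K\|N_t\|_F.\tag{B.2}$$
Let $\mathcal A_t$ be the event that all answers in rounds $0,\dots,t-1$ are accurate. We must show that $\mathbb P(\mathcal A_P)\le0.1$.

### B.3. The Noise Grows Slowly

Recall that $\lambda K=1/\kappa$. On $\mathcal A_{t+1}$, the bound (B.2) implies
$$\|N_{t+1}\|_F^2\le\|N_t\|_F^2+\frac2\kappa\|U_t^*N_t\|_F\|N_t\|_F+\frac1{\kappa^2}\|N_t\|_F^2.$$
The matrix $U_t$ is independent of the past, so
$$\mathbb E_{U_t}\|U_t^*N_t\|_F\le\sqrt{r/m}\,\|N_t\|_F\le\frac{\|N_t\|_F}{2\kappa}.$$
Thus $g^{-t}\|N_t\|_F^2\,\mathbf 1_{\mathcal A_t}$ is a nonnegative supermartingale with initial mean $bmn$.

Define
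$$\mathcal G_t=\mathcal A_t\cap\{\|N_u\|_F\le\rho_u\text{ for all }u<t\}.$$
The maximal inequality for nonnegative supermartingales gives
$$\mathbb P(\mathcal A_P\setminus\mathcal G_P)\le0.01.\tag{B.3}$$

### B.4. The Sketch of the Noise Spreads Quickly

Write $\mathbb P_U$ for probability conditional on $U_0,\dots,U_{P-1}$.

**Lemma B.2.** *For each $t\le P$ and each Borel set $S\subset\mathbb R^D$,*
$$\mathbb P_U(\mathcal G_t\cap\{x_t\in S\})\le c_t\operatorname{vol}(S),\qquad c_t:=(2\pi)^{-D/2}e^{-t\lambda Q/4}.$$

*Proof.* The case $t=0$ is the bound on the standard normal density. Assume the claim for $t$.

Let $\mathcal B$ and $\mathcal B'$ be the centered balls in $\mathbb R^Q$ with radii $3K\rho_t$ and $(3+\lambda)K\rho_t$. The vector $V_t$ is uniform on $\mathcal B$ and independent of $x_t$ and $\mathcal G_t$. So the law of $(x_t,V_t)$, restricted to $\mathcal G_t$, has density at most $c_t/\operatorname{vol}(\mathcal B)$.

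For each memory state $a$, let $\Phi_a$ be the map in Lemma B.1 built from $B_t$ and the answer rule that starts the round in state $a$. If the actual state is $a$, then (B.1) shows that
$$\Phi_a(x_t,V_t)=(x_{t+1},\ V_t-\lambda E_t).$$
On $\mathcal G_{t+1}$, we have $\|E_t\|_F\le K\rho_t$, so the second coordinate lies in $\mathcal B'$. Take a union bound over the states and apply Lemma B.1:
$$
\begin{aligned}
\mathbb P_U(\mathcal G_{t+1}\cap\{x_{t+1}\in S\})
&\le\sum_a\mathbb P_U\big(\mathcal G_t\cap\{(x_t,V_t)\in\Phi_a^{-1}(S\times\mathcal B')\}\big)\\
&\le2^\beta\Big(\frac{1+\lambda/3}{1+\lambda}\Big)^Qc_t\operatorname{vol}(S).
\end{aligned}
$$
Since $\lambda\le1$, the fraction is at most $e^{-\lambda/3}$. The choice of $b$ ensures $2^\beta\le e^{\lambda Q/12}$. The induction is complete. ∎

### B.5. The Available Volume

Each row of $\mathcal L_b$ is a matrix $L_i$ with unit Frobenius norm, and the corresponding row of $B_t$ is $U_t^*L_i$. Hence $\mathbb E\|B_t\|_F^2=Dr/m$. By Markov's inequality, each of the bounds
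$$\|x_0\|\le10\sqrt D,\qquad\sum_{t<P}\|B_t\|_F^2\le100\,PDr/m\tag{B.4}$$
fails with probability at most $0.01$.

Introduce the matrix
$$W=\Big[\,10\sqrt D\,I\quad\tfrac{\rho_P\sqrt P}\kappa B_0\quad\cdots\quad\tfrac{\rho_P\sqrt P}\kappa B_{P-1}\Big]$$
and the ellipsoid $\mathcal E=\{Wz:\|z\|^2\le2\}$. They depend only on $U_0,\dots,U_{P-1}$.

Suppose that $\mathcal G_P$ and the first bound in (B.4) hold. By (B.1), we have $x_P=Wz$, where $z$ has components $x_0/(10\sqrt D)$ and $E_t/(K\rho_P\sqrt P)$. Thus $x_P\in\mathcal E$.

The unit ball in $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. The inequality between arithmetic and geometric means gives $\det(WW^*)\le(\|W\|_F^2/D)^D$. Therefore
$$(2\pi)^{-D/2}\operatorname{vol}(\mathcal E)\le\big(2e\|W\|_F^2/D^2\big)^{D/2}.$$
Under the second bound in (B.4),
$$\frac{2e\|W\|_F^2}{D^2}\le2e\Big(100+\frac{10^4P^2g^P}{\kappa^2s}\Big)\le1.3\cdot10^7\,\kappa^3g^P\le\kappa^{10}g^P.$$
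Here we used $P\le15\kappa^2\log\kappa$ and $\log^2\kappa\le\kappa$, along with $\kappa\ge12$. Since $g\le e^{2/\kappa^2}$, it follows that
$$(2\pi)^{-D/2}\operatorname{vol}(\mathcal E)\le\big(\kappa^5e^{P/\kappa^2}\big)^D.\tag{B.5}$$

### B.6. Proof of Theorem 4.1

The definitions give $\lambda Q/4=3D/(2\kappa^2)$. Whenever the second bound in (B.4) holds, Lemma B.2 and (B.5) yield
$$\mathbb P_U(\mathcal G_P\cap\{x_P\in\mathcal E\})\le\big(\kappa^5e^{-P/(2\kappa^2)}\big)^D\le\kappa^{-2D}<0.01.$$
Add the exceptional probabilities from (B.3) and (B.4) to obtain $\mathbb P(\mathcal A_P)\le0.04$. This bound holds for every $\omega$, so it holds after averaging. ∎

## Appendix C. Analysis of the Robust Sketch

This appendix proves Theorem 5.1.

### C.1. One Block and a Fixed Matrix

Call a block *good for $A$* when its output satisfies
$$\|X-A\|_F\le9\tau,\qquad\|X-A\|_{(2r)}\le9\eta\tau,\qquad\tau/2\le\varsigma\le3\tau,\tag{C.1}$$
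where $\tau=\tau(A)$.

**Lemma C.1.** *For each fixed $A$, a block is good for $A$ with probability at least $1-e^{-2p}$.*

*Proof.* **The net.** The set of matrices with rank at most $2r$ and unit Frobenius norm has a $1/4$-net with at most $36^{2r(m+n+1)}\le e^{11p}$ points [CP11, Lem. 3.1]. The difference between a member of the set and its nearest net point is a sum of two matrices, each with rank at most $2r$ and norm at most $1/4$. So the supremum of the modulus of a linear functional over the set is at most twice its maximum over the net.

Put $N=A-[\![A]\!]_r$ and $\mathcal D=\mathcal S^*\mathcal S-I$. Apply (5.2) to all pairs of net points, to $N$ paired with each net point, and to $N$ paired with itself. Except with probability $3e^{-3p}$, the following bounds hold for all $Y,Y'$ of rank at most $2r$:
$$|\langle\mathcal DY,Y'\rangle|\le\eta\|Y\|_F\|Y'\|_F,\qquad|\langle\mathcal DN,Y\rangle|\le\eta\tau\|Y\|_F,\qquad|\langle\mathcal DN,N\rangle|\le\eta\tau^2.$$

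**The iteration.** Let $e_i=\|A-B_i\|_F$, so that $e_i\ge\tau$. Write $A-B_i=N+Y$, where $Y=[\![A]\!]_r-B_i$ has rank at most $2r$ and $\|Y\|_F\le2e_i$. The bounds above give
$$|\varsigma_i^2-e_i^2|\le9\eta e_i^2,\qquad\|\mathcal D(A-B_i)\|_{(2r)}\le3\eta e_i.$$
Now $B_{i+1}=[\![A+\mathcal D(A-B_i)]\!]_r$ and $\eta\le0.01$. With Proposition 2.1, we obtain
$$0.95\,e_i\le\varsigma_i\le1.05\,e_i,\qquad e_{i+1}\le\tau+0.06\,e_i.$$

If the iteration stops at $i$, then $e_{i+1}\ge0.45\,e_i$, whence $e_i\le2.6\,\tau$. If it never stops, then $e_i\to0$, so $\tau=0$ and $B=A$. In both cases, $R:=A-B$ satisfies $\|R\|_F\le3\tau$, and the third condition in (C.1) holds.

**The correction.** The map $\mathcal S'$ is independent of $R$. Put $Z=\mathcal S'^*\mathcal S'R$. By (5.2) and the net, except with probability $e^{-14p}$,
$$\|Z-R\|_{(2r)}\le\eta\|R\|_F.$$
Since $r'=2r/\eta^2$, this bound implies $\|Z-R\|_{(r')}\le\|R\|_F$. Therefore $\|[\![Z]\!]_{r'}\|_F\le2\|R\|_F$, and
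$$\|Z-[\![Z]\!]_{r'}\|_{(2r)}\le\sqrt{2r/r'}\;\|[\![Z]\!]_{r'}\|_F\le2\eta\|R\|_F.$$
The first two conditions in (C.1) follow from $X-A=[\![Z]\!]_{r'}-R$.

The total failure probability is at most $4e^{-3p}$, which is at most $e^{-2p}$ because $p\ge2$. ∎

### C.2. One Block under Feedback

Condition on the user's randomness. The queries are then functions of the *record* $(\zeta_1,\tilde A_1,\zeta_2,\tilde A_2,\dots)$. Write $\tau_t=\tau(A_t)$.

Call query $t$ *regular* when every block is good for $A_t$ and, if $\tau_t>0$, also $\zeta_t\ge\log\tau_t-2$. Let $\mathcal F_{t,j}$ be the event that queries $1,\dots,t-1$ are regular and block $j$ is not good for $A_t$. This event is determined by the maps and by the record before query $t$.

**Lemma C.2.** *For all $t\le T$ and $j\le M$, we have $\mathbb P(\mathcal F_{t,j})\le e^{-p/2}$.*

*Proof.* **A comparison process.** Run the same user against a modified version of Algorithm 4, in which $(X_j,\varsigma_j)$ is replaced by $(A,\tau(A))$ at every query. Let $\mathbb P_j$ be the joint law of the maps and the record in this process. Goodness and regularity still refer to the true outputs of the blocks.

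Under $\mathbb P_j$, the query $A_t$ is independent of the maps in block $j$. Lemma C.1 gives
$$\mathbb P_j(\mathcal F_{t,j})\le e^{-2p}.\tag{C.2}$$

**One query.** Fix the maps and a record before query $u$, and suppose that all blocks are good for $A_u$. If $\tau_u=0$, both processes record $(0,A_u)$.

Suppose that $\tau_u>0$. The two conditional laws of $\zeta_u$ are normal with variance $1/p$, and their means differ by at most $(\log3)/M$. Given a value $\zeta_u\ge\log\tau_u-2$, the two laws of $\tilde A_u$ are isotropic normal laws. They have a common entrywise variance of at least $e^{-4}\eta^2\tau_u^2/p$, and their means differ by at most $9\tau_u/M$ in the Frobenius norm.

The likelihood ratio of $N(\mu,\sigma^2I)$ with respect to $N(\mu',\sigma^2I)$ has second moment $\exp(\|\mu-\mu'\|^2/\sigma^2)$ under the latter law. Let $\Lambda_u$ be the product of the two likelihood ratios at query $u$, with the conventions that $\Lambda_u=1$ for a regular query with $\tau_u=0$ and $\Lambda_u=0$ for a query that is not regular. Integrate first over $\tilde A_u$ and then over $\zeta_u$:
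$$\mathbb E_j[\Lambda_u^2\mid\text{maps, earlier record}]\le\exp\Big(\frac{p\log^23}{M^2}+\frac{81e^4p}{\eta^2M^2}\Big)\le\exp\Big(\frac{4500\,p}{\eta^2M^2}\Big)\le e^{p/T}.$$

**All queries.** Put $\Lambda=\prod_{u<t}\Lambda_u$. Iterating the last bound gives $\mathbb E_j\Lambda^2\le e^p$. On records whose first $t-1$ queries are regular, $\Lambda$ is the density of $\mathbb P$ with respect to $\mathbb P_j$. By the Cauchy–Schwarz inequality and (C.2),
$$\mathbb P(\mathcal F_{t,j})=\mathbb E_j[\Lambda\,\mathbf 1_{\mathcal F_{t,j}}]\le e^{p/2}e^{-p}.\qquad∎$$

### C.3. Proof of Theorem 5.1

The size of the sketch is at most $2Md_0=O(\varepsilon^{-3}p\sqrt T)$. If the scheme stores $A$ itself, it never fails. So assume $2Md_0<mn$.

The function $\|\cdot\|_{(2r)}$ is $1$-Lipschitz with respect to the Frobenius norm, and
$$\mathbb E\|G\|_{(2r)}\le\sqrt{2r}\,(\sqrt m+\sqrt n)\le2\sqrt p.$$
By Gaussian concentration, except with probability $3Te^{-p/2}$, all $T$ queries have
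$$|\xi|\le\sqrt p\qquad\text{and}\qquad\|G\|_{(2r)}\le3\sqrt p.\tag{C.3}$$

Assume that (C.3) holds and that no event $\mathcal F_{t,j}$ occurs. We show by induction that every query is regular and is answered accurately. If the earlier queries are regular, then all blocks are good for $A_t$. When $\tau_t=0$, the answer is $A_t$ itself. Otherwise, (C.1) and (C.3) give
$$e^{-2}\tau_t\le e^{\zeta_t}\le9\tau_t,$$
so query $t$ is regular. Moreover,
$$\|\tilde A_t-A_t\|_{(2r)}\le9\eta\tau_t+27\eta\tau_t.$$
Proposition 2.1 yields $\|A_t-\hat A_t\|_F\le(1+72\eta)\tau_t\le(1+\varepsilon)\tau_t$.

By Lemma C.2, the total failure probability is at most $T(M+3)e^{-p/2}$. Since $d_0\ge p$ and $mn\le p^2$, the assumption $2Md_0<mn$ implies $M\le p$. The definition (5.1) gives $M\ge7000$ and $T\le M^2/4900$. Hence $T(M+3)\le p^3\le e^{p/4}$, which completes the proof. ∎
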